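# Mallows' Model Averaging Can Be Worse Than Model Selection For Prediction: Sharp Thresholds Under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le and Clarke (2022) argued that the Mallows' model average (MMA) asymptotically predicts no worse than any of its components, provided the number $p$ of regressors grows slowly with the sample size $n$. We find how fast $p$ may grow. Our setting is Gaussian data with arbitrary covariance and bounded signal-to-noise ratio, with $p/n$ tending to a limit below one. The list has $e^{o(n)}$ least squares models and includes the full model, from which the error variance is estimated. The guarantee holds for all such lists and data if and only if $\lim p/n\le 1/4$. It holds for all nested lists if and only if $\lim p/n\le 1/2$. Past either threshold we construct examples in which the MMA is worse, by a constant, than selection by Mallows' $C_p$. For nested lists we also find the exact worst-case ratio to the best component. In the same setting, leave-one-out stacking has no threshold.

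**Keywords:** model averaging, model selection, prediction, Mallows, stacking, lower bounds, proportional asymptotics

## 1. The Predictive Question

The usual reason to give up the interpretability of a single model is that an average should predict at least as well as anything in it. Le and Clarke (2022) formalized this principle for six model averages. Their Theorem 2 treats the Mallows' model average (MMA) of Hansen (2007). It compares the squared error of the MMA at a new observation with that of the largest model in a nested list, and they read it as a guarantee against every component. The list is allowed to grow 'slowly', with no rate given. Yet averaging is most attractive when models are large relative to the sample. So we ask how large they can be before the guarantee fails.

Most theory for the MMA concerns fixed designs and error at the observed design points. This includes optimality results and oracle inequalities, see Hansen (2007), Wan et al. (2010), Peng et al. (2023) and Peng (2026). It also includes comparisons of the best average with the best model, see Peng and Yang (2022), G. Cui and Yang (2026) and B. Cui and Yang (2026). Chen et al. (2023) showed that a penalized average of well separated nested models beats selection by AIC or BIC, again at the design points.

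When $p$ is proportional to $n$, error at a new point is a different quantity. Leeb (2008) studied the consequences for model selection. LeJeune et al. (2020) and Ando and Komaki (2023) found the limiting error of averages with given weights. The closest work to ours is Chen et al. (2026). They derive this limit for nested lists, observe that Mallows' criterion tracks the wrong risk, and propose a corrected criterion. However, a biased criterion may still yield an average that beats all its components. To our knowledge, it has not been determined when the MMA does so.

We give three kinds of results, all for Gaussian data under the conditions in Sec. 2. The first identifies the limiting error of the MMA. The second is a guarantee of the form

$$\text{error of MMA}+\alpha\times(\text{squared distance from MMA to a component})\le\text{error of that component}+o_P(1).$$

For nested lists we may take $\alpha=1-2p/n$. For arbitrary lists with $p/n\le1/4$ we may take $\alpha=1-2\sqrt{p/n}$. The third kind consists of examples showing that neither constant can be increased. Thus the guarantee ends at $p/n=1/2$ and $p/n=1/4$, respectively. The examples at $1/4$ use many overlapping models whose biases nearly cancel.

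The paper is organized as follows. In Sec. 2 we reduce the MMA to a deterministic quadratic program. In Sec. 3 we treat arbitrary lists, and in Sec. 4 nested lists. Sec. 5 contrasts the MMA with stacking, and Sec. 6 discusses what remains open. The one random matrix calculation is in the Appendix.

## 2. The Limit of the MMA Predictor

The data $\mathcal D_n$ are $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Their law is the data generator (DG). The list has $M\ge2$ models. Model $k$ is a $p_k$-dimensional space of linear functions of $X$, for instance the span of a subset of the regressors. The DG and the list may depend on $n$. Throughout we assume the following.

- **(A1)** $(X,Y)$ is centered Gaussian with nonsingular covariance, scaled so that $\mathrm{Var}(Y\mid X)=1$, and $EY^2$ is bounded in $n$.
- **(A2)** $\gamma=p/n$ is bounded away from one, and $\log M=o(n)$.
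- **(A3)** Model $M$ is the full model, so $p_M=p\ge1$.

Regressors outside the list are absorbed into $\mathrm{Var}(Y\mid X)$. Put

$$t_k=p_k/n,\qquad s_k=1-t_k,\qquad h_k=1/s_k .$$

Let $\hat Y_k$ be the least squares predictor from model $k$. For $w$ in the unit simplex let $\hat Y_w=\sum_kw_k\hat Y_k$, and let $\delta_k$ be the $k$-th vertex. Mallows' criterion is

$$C_n(w)=\frac1n\sum_{i=1}^n\big(Y_i-\hat Y_w(X_i)\big)^2+2\hat\sigma^2\sum_kw_kt_k,\qquad \hat\sigma^2=\frac1{n-p}\sum_{i=1}^n\big(Y_i-\hat Y_M(X_i)\big)^2 .$$

Selection by $C_p$ minimizes $C_n$ over the vertices. The MMA uses any $\hat w$ that minimizes $C_n$ over the simplex to within $o_P(1)$. This covers the grid of multiples of $1/N$ used by Le and Clarke (2022) when $N\to\infty$. Indeed, averaging $N$ vertices drawn from $w$ raises $C_n$ in expectation by at most $\sum_iY_i^2/(nN)$.

For a new observation $(X,Y)$ define

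$$L(w)=E\big[(Y-\hat Y_w(X))^2\mid\mathcal D_n\big],\qquad L_k=L(\delta_k),\qquad D_k(w)=E\big[(\hat Y_w(X)-\hat Y_k(X))^2\mid\mathcal D_n\big].$$

Every selection rule has error at least $\min_kL_k$.

Let $P_k$ be the $L^2$ projection onto model $k$, and set

$$C_{kl}=E(Y-P_kY)(Y-P_lY),\qquad O_{kl}=\frac{\mathrm{tr}(P_kP_l)}n,\qquad K^0_{kl}=\frac1{1-O_{kl}},\qquad K_{kl}=C_{kl}K^0_{kl}.$$

For subsets of independent regressors, $nO_{kl}$ counts the regressors that two models share.

**Lemma 1** *Uniformly in $k$ and $l$,*

$$E\big[(Y-\hat Y_k(X))(Y-\hat Y_l(X))\mid\mathcal D_n\big]=K_{kl}+o_P(1),$$

$$\frac1n\sum_{i=1}^n\big(Y_i-\hat Y_k(X_i)\big)\big(Y_i-\hat Y_l(X_i)\big)=s_ks_lK_{kl}+o_P(1).$$

**Remark:** Formulas of this kind are known. See LeJeune et al. (2020) and Ando and Komaki (2023) for subsets of regressors, Chen et al. (2026) for nested lists, and Bellec et al. (2023) for the relation between the two displays. We need general subspaces and uniformity, so we give a proof in Appendix A.

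For $c,c'\in\mathbb R^M$ write $\langle c,c'\rangle=c^\top Kc'$, with seminorm $\|\cdot\|$. A subscript $0$ means that $K^0$ replaces $K$. Let $T=\mathrm{diag}(s_1,\dots,s_M)$. By Lemma 1, $\|w\|^2$ approximates the prediction error and $\|Tw\|^2$ the training error.

**Lemma 2** *We have $K\succeq K^0\succeq0$, and $\|(I-T)c\|\le\sqrt\gamma\,\|c\|$ for all $c$. Consequently,*

$$\|Tc\|\ge(1-\sqrt\gamma)\|c\|,\qquad 2\langle Tc,c\rangle\ge(1-\gamma)\|c\|^2+\|Tc\|^2. \tag{1}$$

**Proof** The matrix $O$ is a Gram matrix with entries in $[0,\gamma]$. So $K^0_{kl}=\sum_{j\ge0}O_{kl}^j$ is positive semidefinite by Schur's product theorem. Since $C_{kl}-1=E(P_MY-P_kY)(P_MY-P_lY)$ is also a Gram matrix, $K\succeq K^0$.

Next, $O_{kl}-t_kt_l/\gamma$ is the Gram matrix of the operators $(P_k-t_kP_M/\gamma)/\sqrt n$ in the trace inner product. Hence

$$(\gamma-t_kt_l)K_{kl}=\gamma C_{kl}+\gamma\,(O_{kl}-t_kt_l/\gamma)K_{kl}$$

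is positive semidefinite, which is the norm bound. The triangle inequality and expansion of the square give (1). ■

This is the usual calculation of a multiplier norm for the kernel $1/(1-\langle z,z'\rangle)$, see Agler and McCarthy (2002).

Let $w^*$ be any minimizer over the simplex of

$$\Phi(w)=\|Tw\|^2+2\sum_kw_kt_k .$$

Our consistency result is the following.

**Theorem 1** *Uniformly in $k$, in probability and in mean,*

$$L_k-\|\delta_k\|^2\to0,\qquad L(\hat w)-\|w^*\|^2\to0,\qquad D_k(\hat w)-\|\delta_k-w^*\|^2\to0 .$$

*If $M$ is fixed and $K$ and $T$ converge, they may be replaced by their limits.*

**Proof** Lemma 1 gives $\hat\sigma^2\to1$ and $\sup_w|C_n(w)-\Phi(w)|\to0$ in probability. Optimality of $w^*$ and (1) give

$$(1-\sqrt\gamma)^2\|\hat w-w^*\|^2\le\|T(\hat w-w^*)\|^2\le\Phi(\hat w)-\Phi(w^*)=o_P(1).$$

The entries of $K$ are bounded, so the first display in Lemma 1 gives the three limits in probability. The moment bounds in Appendix A give uniform integrability. Lemmas 1 and 2 also hold for limits of $K$ and $T$, so the same proof gives the last claim. ■

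Thus each comparison below also holds for unconditional mean squared errors.

The optimality conditions for $w^*$ say that, for some $\lambda$,

$$\langle Tw^*,T\delta_k\rangle+t_k\ge\lambda,\quad\text{with equality when }w_k^*>0. \tag{2}$$

Since $K_{kM}=h_k$, every $w$ in the simplex has $\langle Tw,\delta_M\rangle=1$. Taking $k=M$ in (2) shows that $\lambda\le1$. Dividing (2) by $s_k$ gives the equivalent form

$$\langle Tw^*,\delta_k\rangle\ge1-(1-\lambda)h_k,\quad\text{with equality when }w_k^*>0. \tag{3}$$

When $\lambda=1$, (3) says that weights proportional to $s_kw_k^*$ minimize $\|w\|^2$. That is, the MMA inflates the best weight on model $k$ in proportion to $h_k$. The question is whether this distortion can cost more than averaging gains.

## 3. Arbitrary Model Lists

Fix a component $a$ and put $d=\delta_a-w^*$. Since $s_a\delta_a=Td+Tw^*$,

$$\|\delta_a\|^2-\|w^*\|^2=2\langle\delta_a,d\rangle-\|d\|^2=2h_a\big(\langle Td,d\rangle+\langle Tw^*,d\rangle\big)-\|d\|^2. \tag{4}$$

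Both the guarantee and the counterexample come from this identity.

**Theorem 2** *Suppose $\limsup\gamma\le1/4$. Then, uniformly in $k$,*

$$L(\hat w)+(1-2\sqrt\gamma)D_k(\hat w)\le L_k+o_P(1).$$

*In particular, $L(\hat w)\le\min_kL_k+o_P(1)$.*

**Proof** Let $\bar t=\sum_kw_k^*t_k$ and $\bar h=\sum_kw_k^*h_k$. By (3), $\langle Tw^*,d\rangle\ge-(1-\lambda)(h_a-\bar h)$. We first show that

$$(1-\lambda)(h_a-\bar h)\le t_ah_a^2\|Td\|^2. \tag{5}$$

Put $\Delta=t_a-\bar t$. Jensen's inequality gives $h_a-\bar h\le\Delta h_a/(1-\bar t)$. So (5) is trivial if $\Delta\le0$. Suppose $\Delta>0$, in which case $h_a-\bar h\le\Delta h_a^2$.

Let $\beta=\langle Td,T\delta_a\rangle_0$. Averaging (2) over $w^*$ and using $K\succeq K^0$,

$$\lambda-\bar t=\|Tw^*\|^2\ge\|T\delta_a-Td\|_0^2\ge s_a-2\beta .$$

Hence $1-\lambda\le\Delta+2\beta$, and so $(1-\lambda)\Delta\le(\Delta+\beta)^2$.

Adjoin an empty model $\emptyset$, with $P_\emptyset=0$, to the index set of $K^0$. The matrix stays positive semidefinite and $K^0_{k\emptyset}=1$. Thus

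$$\langle Td,T\delta_a-\delta_\emptyset\rangle_0=\beta+\Delta,\qquad \|T\delta_a-\delta_\emptyset\|_0^2=s_a-2s_a+1=t_a .$$

The Cauchy-Schwarz inequality gives $(\Delta+\beta)^2\le t_a\|Td\|_0^2\le t_a\|Td\|^2$. This proves (5).

For large $n$ we have $\gamma\le0.26$. Then $2t_ah_a^2\le1$. Also $\sqrt\gamma+\gamma\le1$, which implies $1-\sqrt\gamma\le(1-\gamma)^2$ and hence $h_a^2(1-\sqrt\gamma)\le1$. Using (4), (5) and both parts of (1),

$$\begin{aligned}
\|\delta_a\|^2-\|w^*\|^2+\|d\|^2&\ge h_a\big\{(1-\gamma)\|d\|^2+(1-2t_ah_a^2)\|Td\|^2\big\}\\
&\ge2h_a(1-\sqrt\gamma)\big\{1-t_ah_a^2(1-\sqrt\gamma)\big\}\|d\|^2\\
&\ge2(1-\sqrt\gamma)\|d\|^2 .
\end{aligned}$$

Theorem 1 completes the proof. ■

Our main lower bound shows that nothing was lost in this argument.

**Theorem 3** *Let $p/n\to\gamma_0\in(0,1)$ and $\eta>0$. There are DG's and lists satisfying (A1)–(A3), consisting of a fixed number of subsets of the regressors, with the following properties. For one component, labeled $0$, and some constant $D>0$,*

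$$D_0(\hat w)\to D,\qquad L_0-L(\hat w)\to G<(1-2\sqrt{\gamma_0}+\eta)D$$

*in probability and in mean. Moreover, $C_p$ selects model $0$ with probability tending to one. So for every $\gamma_0>1/4$, the MMA can be worse than $C_p$ selection by a positive constant.*

**Remark:** We first find signed coefficients that nearly attain the bound in Lemma 2. Weights cannot be negative, so we put the signs into the biases of the models. We then adjust the bias of model $0$ so that Mallows' criterion chooses those weights.

**Proof** *Step 1: Signed coefficients.* We find sets $S_1,\dots,S_J\subset[0,\gamma_0]$, each a finite union of intervals of positive length, and nonzero $c_1,\dots,c_J$ such that

$$\sum_{i,j}c_ic_jK^0_{ij}>0,\qquad \sum_{i,j}c_ic_jt_iK^0_{ij}>(\sqrt{\gamma_0}-\eta/2)\sum_{i,j}c_ic_jK^0_{ij}. \tag{6}$$

Here $t_i=|S_i|$ and $K^0_{ij}=1/(1-|S_i\cap S_j|)$.

The sequences $(1,z,z^2,\dots)$ with $0<z<\sqrt{\gamma_0}$ span a dense subspace of $\ell^2$, because a power series that vanishes on an interval is zero. The ratio $\sum_qm_qm_{q+1}/\sum_qm_q^2$ is continuous on $\ell^2\setminus\{0\}$. It equals $1-1/N$ at the sequence of $N$ ones followed by zeros. So it exceeds $1-\eta/2$ at some nonzero sequence $m_q=\sum_{r=1}^R\xi_rz_r^q$, $q\ge0$, with all $\xi_r\ne0$ and $0<z_r<\sqrt{\gamma_0}$. For this sequence,

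$$\sum_qm_q^2=\sum_{r,r'}\frac{\xi_r\xi_{r'}}{1-z_rz_{r'}},\qquad \sum_qm_qm_{q+1}=\sum_{r,r'}\frac{\xi_r\xi_{r'}z_r}{1-z_rz_{r'}} .$$

Under the uniform distribution on $[0,\gamma_0]$, choose $J=RQ$ independent sets, $Q$ of each type $r$. A set of type $r$ has probability $z_r/\sqrt{\gamma_0}$ and is given the coefficient $\xi_r/Q$. Its length is $\sqrt{\gamma_0}z_r$, and distinct sets of types $r$ and $r'$ overlap in length $z_rz_{r'}$.

The diagonal terms in (6) contribute $O(1/Q)$. So as $Q\to\infty$, the sums without and with the factor $t_i$ tend to $\sum m_q^2$ and $\sqrt{\gamma_0}\sum m_qm_{q+1}$. This gives (6) for large $Q$.

*Step 2: The DG and the list.* Let $\Gamma$ be any positive definite matrix indexed by $0,\dots,J$, and let $(b_0,\dots,b_J)\sim N(0,\Gamma)$. Let $W_0,\dots,W_J$ be the dual basis of their span, so that $EW_ib_j=1_{\{i=j\}}$. With $\epsilon$ an independent standard normal, set

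$$Y=\sum_{i=0}^J\Gamma_{ii}W_i+\epsilon .$$

Since $EYb_i=Eb_i^2$, the residual of $Y$ on $\{W_j:j\ne i\}$ is $\epsilon+b_i$.

The regressors are the $W_i$'s and $p-J-1$ further standard normals, independent of each other and of everything else. Attach the latter to equally spaced points of $[0,\gamma_0]$. Put $S_0=\emptyset$. Model $i\in\{0,\dots,J\}$ uses every $W_j$ except $W_i$, together with the regressors attached to points of $S_i$. The last model is the full one.

Then $C_{ij}=1+\Gamma_{ij}$ and $O_{ij}\to|S_i\cap S_j|$. From now on $K$ and $T$ denote their limits, so $K_{ij}=(1+\Gamma_{ij})K^0_{ij}$, $K^0_{0j}=1$ and $s_0=1$.

*Step 3: Choosing $\Gamma$.* For a large $\Lambda$ and $i,j\ge1$, set

$$\Gamma_{ij}=\Lambda\,\mathrm{sgn}(c_i)\,\mathrm{sgn}(c_j)+1_{\{i=j\}} .$$

This block is positive definite. For a small $\tau>0$, set $w_i=\tau|c_i|$ for $1\le i\le J$, $w_0=1-\tau\sum_i|c_i|$, and $w_M=0$.

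We choose the remaining entries of $\Gamma$ so that $\langle Tw,\delta_k\rangle=1$ for every $k$. For the full model this is automatic. For $1\le k\le J$ it reads

$$w_0(1+\Gamma_{0k})+\sum_{i=1}^Jw_is_iK_{ik}=1 .$$

This determines $\Gamma_{0k}$, and $\Gamma_{0k}=O(\tau)$ for fixed $\Lambda$. For $k=0$ it reads

$$w_0\Gamma_{00}=\sum_{i=1}^Jw_it_i-\sum_{i=1}^Jw_is_i\Gamma_{0i}=\tau\sum_{i=1}^J|c_i|t_i+O(\tau^2).$$

Thus $\Gamma_{00}$ is positive and of exact order $\tau$. The Schur complement of the block is $\Gamma_{00}-O(\tau^2)$, so $\Gamma$ is positive definite for small $\tau$. Now (3) holds with $\lambda=1$ and equality throughout. Since $\Phi$ is convex, we may take $w^*=w$.

*Step 4: The comparison.* Here $d=\delta_0-w=\tau\sum_{i\ge1}|c_i|(\delta_0-\delta_i)$, and $K_{0k}=1+O(\tau)$. So as $\tau\to0$,

$$\tau^{-2}\|d\|^2\to\sum_{i,j\ge1}|c_ic_j|(K_{ij}-1)=\Lambda\sum_{i,j}c_ic_jK^0_{ij}+O(1),$$

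$$\tau^{-2}\langle(I-T)d,d\rangle\to\sum_{i,j\ge1}|c_ic_j|t_i(K_{ij}-1)=\Lambda\sum_{i,j}c_ic_jt_iK^0_{ij}+O(1).$$

The $O(1)$ terms do not depend on $\Lambda$. By (6), we can fix $\Lambda$ large and then $\tau$ small so that $D=\|d\|^2>0$ and $\langle(I-T)d,d\rangle>(\sqrt{\gamma_0}-\eta/2)D$. Since $h_0=1$ and $\langle Tw,d\rangle=0$, (4) gives

$$G=\|\delta_0\|^2-\|w\|^2=D-2\langle(I-T)d,d\rangle<(1-2\sqrt{\gamma_0}+\eta)D .$$

Theorem 1 gives the stated limits.

Finally, $\Phi(\delta_0)=1+O(\tau)$, while $\Phi(\delta_k)=s_kC_{kk}+2t_k\ge1+t_k$ with $t_k>0$ for $k\ne0$. So for small $\tau$, $C_p$ selects model $0$ with probability tending to one. ■

Short lists already fail well below $1/2$. In place of Step 1, take $S_1=\emptyset$, $S_2=[0,\gamma_0]$ and $(c_1,c_2)=(-1,1+\sqrt{\gamma_0})$. The ratio of the two sums in (6) is then $(\gamma_0+\sqrt{\gamma_0})/2$. Steps 2–4 give a list of four models in which the MMA loses to model $0$ whenever $\gamma_0>(3-\sqrt5)/2\approx0.382$.

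## 4. Nested Model Lists

Now suppose each model contains the previous one, with $p_1<\dots<p_M=p$. Define

$$\gamma_k=\frac{p-p_k}{n-p_k}\le\gamma .$$

If the smallest model has $o(n)$ regressors, then $\gamma_1=\gamma+o(1)$. For $0<x<1$ and $0<u\le1$, put $A(u)=u+(1-u)/(1-x)$ and

$$\rho(u,x)=\frac{xu+(1-x)A(u)^2}{x/u+1-x}=1+\frac{x(1-u)^2\,(xu-1+x)}{(1-x)\{x+(1-x)u\}},\qquad \rho(x)=\max_{0<u\le1}\rho(u,x).$$

Then $\rho(x)=1$ if and only if $x\le1/2$. Also $\rho(x)-1\sim\frac{16}{27}(2x-1)^3$ as $x\downarrow1/2$, and $\rho(x)\sim4/\{27(1-x)\}$ as $x\uparrow1$.

**Theorem 4** *For nested lists satisfying (A1)–(A3):*

*i) uniformly in $k$, $\;L(\hat w)+(1-2\gamma_k)D_k(\hat w)\le L_k+o_P(1)$;*

*ii) $L(\hat w)\le\rho(\gamma_1)\min_kL_k+o_P(1)$.*

**Remark:** Since $\gamma_M=0$, the comparison with the largest model, which is the one displayed in Theorem 2 of Le and Clarke (2022), survives for every $\gamma$ bounded away from one. It is the smaller components that can win. The proof uses cumulative weights, as in the isotonic formulation of Chen et al. (2023).

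**Proof** *Step 1: Reduction.* Put $v_k=C_{kk}$ and $r_k=s_kv_k$. For $k\le l$ we have $C_{kl}=v_l$ and $O_{kl}=t_k$, so $K_{kl}=h_kh_lr_l$. With $s_{M+1}=r_{M+1}=0$, let $\ell_j=s_j-s_{j+1}$ and $g_j=r_j-r_{j+1}$. Since $v_k$ is nonincreasing and $v_M=1$, we have $g_j\ge\ell_j>0$. Moreover,

$$\|c\|^2=\sum_jg_j\Big(\sum_{k\le j}h_kc_k\Big)^2. \tag{7}$$

Write $u_j=\sum_{k\le j}w_k^*$ and $U_j=\sum_{k\le j}h_kw_k^*$. Condition (2) becomes

$$\pi_k:=\sum_{j\ge k}(g_ju_j-\ell_j)\ge\lambda-1,\quad\text{with equality when }w_k^*>0. \tag{8}$$

At the last index with positive weight, $\pi_k\ge0$. Hence $\lambda=1$. If the first index $m$ with positive weight exceeded one, we would have $\pi_{m-1}=-\ell_{m-1}<0$. Hence every $u_j$ is positive.

Now $g_j=(\ell_j+\pi_j-\pi_{j+1})/u_j$, where $\pi_{M+1}=0$. Summing by parts and using $\pi_jw_j^*=0$,

$$r_k=\sum_{j\ge k}\frac{\ell_j}{u_j}+\frac{\pi_k}{u_k}.$$

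Fix a component $a$, and replace every $g_j$ in (7) by $\ell_j/u_j$. This leaves $r_k$ unchanged on the support of $w^*$, so $\|w^*\|^2$ is unchanged. It lowers $\|\delta_a\|^2$ by $h_a^2\pi_a/u_a$ and $\langle w^*,\delta_a\rangle$ by $h_aU_a\pi_a/u_a$. Since $0\le U_a\le h_a$, for $|\alpha|\le1$ it cannot increase

$$\Psi:=\|\delta_a\|^2-\|w^*\|^2-\alpha\|\delta_a-w^*\|^2=(1-\alpha)\|\delta_a\|^2+2\alpha\langle w^*,\delta_a\rangle-(1+\alpha)\|w^*\|^2 .$$

So in both clauses we may assume $g_j=\ell_j/u_j$.

We use two further facts. First, $\sum_j\ell_jU_j=\sum_kw_k^*h_ks_k=1$. Second, the points $(u_j,U_j)$ lie on an increasing, convex, piecewise linear curve from the origin, with slopes at most $h_M$. In particular, $U_j/u_j$ is nondecreasing and at most $h_j$.

*Step 2: Clause i).* Take $\alpha=1-2\gamma_a$, so that $1+\alpha=2h_a/h_M$. Put

$$E_j=U_j-h_a1_{\{j\ge a\}},\qquad \psi_j=\frac{(1+\alpha)U_j+(1-\alpha)h_a1_{\{j\ge a\}}}{u_j}.$$

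Then $\Psi=-\sum_j\ell_jE_j\psi_j$ and $\sum_j\ell_jE_j=0$. To prove $\Psi\ge0$, it is enough to find $\psi^*$ with $E_j(\psi_j-\psi^*)\le0$ for all $j$.

If $U_M\le h_a$, take $\psi^*=(1+\alpha)U_a/u_a$. For $j<a$ we have $E_j\ge0$ and $\psi_j\le\psi^*$. For $j\ge a$ we have $E_j\le0$ and $\psi_j\ge\psi^*$.

Otherwise the curve reaches height $h_a$ at some $u^*\in(0,1)$. Take $\psi^*=2h_a/u^*$. For $j<a$ we have $E_j\ge0$ and $\psi_j\le2h_a\le\psi^*$. For $j\ge a$, write $E_j=\theta_jh_M(u_j-u^*)$ with $\theta_j\in[0,1]$. Then $\psi_j=2h_a\{1+\theta_j(u_j-u^*)\}/u_j$, and

$$\psi_j-\psi^*=-\frac{2h_a(1-\theta_ju^*)}{u_ju^*}\,(u_j-u^*).$$

So $E_j(\psi_j-\psi^*)\le0$ here too. Theorem 1 now gives clause i).

*Step 3: Removing the models below $a$.* Let $\zeta=\sum_{k<a}w_k^*(h_a-h_k)$. Then $\sum_{j<a}\ell_jU_j=\zeta/h_a$, and so $\sum_{j<a}\ell_jU_j^2/u_j\le\zeta$. For $j\ge a$ we have $U_j+\zeta\ge h_au_j$, and so

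$$\sum_{j\ge a}\ell_j\frac{(U_j+\zeta)^2-U_j^2}{u_j}\ge\zeta h_a\sum_{j\ge a}\ell_j=\zeta .$$

For $j\ge a$ set $y_j=(U_j+\zeta)/h_a$ and $\mu_j=h_a\ell_j$. We obtain

$$\sum\mu_j=\sum\mu_jy_j=1,\qquad \|w^*\|^2\le h_a\sum\frac{\mu_jy_j^2}{u_j},\qquad \|\delta_a\|^2=h_a\sum\frac{\mu_j}{u_j}.$$

The points $(u_j,y_j)$ lie on a piecewise linear curve from the origin with slopes in $[1,\kappa]$, where $\kappa=h_M/h_1=1/(1-\gamma_1)$. Write $\rho=\rho(\gamma_1)\ge1$. Clause ii) will follow from Theorem 1 once we show

$$\sum\mu_j\,\frac{y_j^2-\rho}{u_j}\le0. \tag{9}$$

*Step 4: Proof of (9).* If $y_M\le\sqrt\rho$ there is nothing to prove. Otherwise the curve reaches height $\sqrt\rho$ at some $u^*\in(0,1)$. Define

$$q(y)=\min\{y,\ u^*+(y-\sqrt\rho)/\kappa\},\qquad F(y)=\frac{y^2-\rho}{q(y)} .$$

The slope bounds give $u_j\le q(y_j)$ when $y_j\le\sqrt\rho$, and $u_j\ge q(y_j)$ when $y_j\ge\sqrt\rho$. So the left side of (9) is at most $\sum\mu_jF(y_j)$.

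The two branches of $q$ meet at $u_0=(\kappa u^*-\sqrt\rho)/(\kappa-1)\in[0,1)$. The function $q$ reaches one at $A_0=A(u_0)$, where $A$ is defined with $x=\gamma_1$. Hence every $y_j$ lies in $(0,A_0]$. With $b=(\kappa-1)u_0$,

$$F(y)=y-\frac\rho y\ \text{ on }(0,u_0],\qquad F(y)=\kappa(y-b)+\frac{\kappa(b^2-\rho)}{y+b}\ \text{ on }[u_0,A_0].$$

Suppose $b^2\le\rho$. Both expressions are concave. If $u_0>0$, then $F$ is their minimum near $u_0$, because $u_0^2<\rho$. So $F$ is concave on $(0,A_0]$, and Jensen's inequality gives $\sum\mu_jF(y_j)\le F(1)\le0$.

Suppose instead that $b^2>\rho$, so $F$ is convex on $[u_0,A_0]$. The inequality $\rho(y,\gamma_1)\le\rho$ rearranges to

$$\frac{A(y)^2-\rho}{A(y)-1}\le\frac{\rho/y-y}{1-y},\qquad 0<y<1 .$$

Let $\nu=(A_0^2-\rho)/(A_0-1)$. The map $z\mapsto(z^2-\rho)/(z-1)$ increases on $z>1$, and $A$ decreases. So $\nu$ is at most the left side for $y\le u_0$. This gives $F(y)\le\nu(y-1)$ on $(0,u_0]$. Equality holds at $A_0$, and convexity extends the inequality to $[u_0,A_0]$. Hence $\sum\mu_jF(y_j)\le\nu(\sum\mu_jy_j-1)=0$. ■

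The matching lower bound holds whatever the model sizes are.

**Theorem 5** *Let $p_1<\dots<p_M=p$ be any sizes satisfying (A2), with $\gamma_1\to\gamma_0\in(0,1)$. Let model $k$ use the first $p_k$ regressors. For each $u\in(0,1)$ there are DG's satisfying (A1) for which, in probability,*

$$\frac{L(\hat w)}{L_1}\to\rho(u,\gamma_0),\qquad \frac{L_1-L(\hat w)}{D_1(\hat w)}\to\frac{1-\gamma_0-u\gamma_0}{1-\gamma_0+u\gamma_0}.$$

*If $u>1/2$, the model selected by $C_p$ has error $L_1+o_P(1)$.*

**Remark:** Maximizing over $u$ shows that the ratio in Theorem 4 ii) is exact. Letting $u\uparrow1$ shows that $1-2\gamma_1$ in Theorem 4 i) cannot be increased. For $\gamma_0>1/2$ and $u$ near one, the MMA is worse than $C_p$ selection by a positive constant.

**Proof** Let $v_k=1/u-(1/u-1)s_M/s_k$. This decreases in $k$, with $v_1\le1/u$ and $v_M=1$. Take the regressors and $\epsilon$ to be independent standard normals, and set

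$$Y=\sum_{k<M}\sqrt{v_k-v_{k+1}}\;X^{(p_{k+1})}+\epsilon,$$

where $X^{(j)}$ is the $j$-th regressor. Then $C_{kk}=v_k$, and $g_j=\ell_j/u$ for $j<M$. So $w^*=u\delta_1+(1-u)\delta_M$ satisfies (8) with every $\pi_k=0$. By (7), with $A$ defined at $x=\gamma_1$,

$$\|w^*\|^2=h_1\{\gamma_1u+(1-\gamma_1)A(u)^2\},\qquad \|\delta_1\|^2=h_1\{\gamma_1/u+1-\gamma_1\},$$

$$\|\delta_1-w^*\|^2=h_1\gamma_1(1-u)^2\Big\{\frac1u+\frac{\gamma_1}{1-\gamma_1}\Big\}.$$

Theorem 1 gives both limits.

Finally, $\Phi(\delta_k)=r_k+2t_k$ equals $(2-1/u)t_k$ plus a constant. So for $u>1/2$, the index $\hat k$ selected by $C_p$ has $t_{\hat k}-t_1\to0$ in probability. Since $K_{kk}=h_kv_k$ is Lipschitz in $t_k$, we get $L_{\hat k}-L_1\to0$. ■

## 5. Stacking

The thresholds come from Mallows' weights and not from averaging itself. Let $\hat w_S$ minimize the leave-one-out squared error over the simplex, as in Breiman (1996) and Hansen and Racine (2012). The following consequence of Lemma 1 is in the spirit of Leeb (2008) and Bellec et al. (2023). We record it for contrast.

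**Proposition 1** *For any list satisfying (A1)–(A3), uniformly in $k$, $\;L(\hat w_S)+D_k(\hat w_S)\le L_k+o_P(1)$.*

**Proof** The $i$-th leave-one-out residual of model $k$ is its ordinary residual divided by $1-H_{k,ii}$, where $H_k$ is the hat matrix. The leverage $H_{k,ii}$ is $\mathrm{Beta}(p_k/2,(n-p_k)/2)$, or zero if $p_k=0$. So it deviates from $t_k$ by more than a fixed amount with probability exponentially small in $n$. A union bound gives $\max_{k,i}|H_{k,ii}-t_k|\to0$ in probability.

By Lemma 1, the stacking criterion is then $\|w\|^2+o_P(1)$ uniformly in $w$. Let $w^\circ$ minimize $\|w\|^2$ over the simplex. Every $w$ in the simplex satisfies $\|w^\circ\|^2+\|w-w^\circ\|^2\le\|w\|^2$. Taking $w=\hat w_S$ shows that $\|\hat w_S-w^\circ\|\to0$ in probability. Taking $w=\delta_k$ and using Lemma 1 gives the claim. ■

## 6. Concluding Remarks

First, for Gaussian data the word 'slowly' in the guarantee for the MMA can be replaced by $p\le n/2$ for nested lists and by $p\le n/4$ for arbitrary lists. Neither fraction can be increased. Since Gaussian DG's are a special case, the counterexamples also limit any theorem for a wider class of designs.

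Second, the structure of the list matters even when the full model is held fixed. For $1/4<\lim p/n\le1/2$, every nested list is safe, while some lists with a fixed number of models are not.

Finally, our results have limits. The guarantees are proved only for Gaussian data, whereas Le and Clarke (2022) work under moment conditions. The remainders are $o_P(1)$ on the scale of the noise variance, so they do not compare rates when the excess errors vanish. For arbitrary lists past $1/4$, we have shown that the MMA can lose a positive constant, but we have not found the worst-case ratio.

## Appendix A. Supporting Results for Sec. 2

Here we prove Lemma 1. Choose an orthonormal basis for the span of $X$ and $Y$, and identify linear functions with their coefficient vectors. The data become an $n\times(p+1)$ matrix $Z$ of independent standard normals, and $Y$ becomes a vector $y$ of bounded length. Put

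$$\hat\Sigma=Z^\top Z/n,\qquad A_k=(P_k\hat\Sigma P_k)^+,\qquad e_k=(I-P_k)y,\qquad f_k=y-A_k\hat\Sigma y=e_k-A_k\hat\Sigma e_k .$$

The two quantities in Lemma 1 are $f_k^\top f_l$ and $f_k^\top\hat\Sigma f_l$. The normal equations are $P_k\hat\Sigma f_k=0$. Since $Ze_k$ is independent of $ZP_k$, we have $Ef_k=e_k$. The inverse Wishart mean gives $EA_k=nP_k/(n-p_k-1)$. All constants and remainders below are uniform in $k$ and $l$.

*Moments.* With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ lie within $\sqrt{p+1}+x$ of $\sqrt n$, see Davidson and Szarek (2001), Theorem II.13. So for some $c_0>0$, the event $\mathcal G$ that the spectrum of $\hat\Sigma$ lies in $[c_0,9]$ fails with exponentially small probability.

The diagonal entries of $\hat\Sigma^{-1}$ are distributed as $n/\chi^2_{n-p}$. So every fixed moment of $\|\hat\Sigma^{-1}\|_{op}$ is at most polynomial in $n$ for large $n$, and the same is true of $\|\hat\Sigma\|_{op}$. Applying the Cauchy-Schwarz inequality on $\mathcal G^c$ shows that these moments are in fact bounded. Hence so are the moments of $\max_k\|A_k\|_{op}$ and $\max_k|f_k|$.

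*Concentration.* For two data matrices, $A_k-\tilde A_k=A_k(\tilde\Sigma-\hat\Sigma)\tilde A_k$. So for any orthogonal projection $Q$, the functions

$$f_k^\top f_l,\qquad f_k^\top\hat\Sigma f_l,\qquad \mathrm{tr}(QA_l)/n$$

are bounded on $\mathcal G$, and are $O(n^{-1/2})$-Lipschitz there in the Frobenius norm of $Z$. Extend them to all matrices with the same bounds. By the moment bounds, this changes their means by $o(1)$.

Gaussian concentration shows that each extension deviates from its mean by more than $x$ with probability at most $2e^{-c_1nx^2}$, for a constant $c_1>0$. Since $\log M=o(n)$, the first two functions are within $o_P(1)$ of their means simultaneously for all $k,l$. All three also have variance $o(1)$.

*Means.* Let $R_k=Zf_k$ and $H_k=ZA_kZ^\top/n$. Differentiating the normal equations in a direction $V$ gives

$$df_k=-A_k(V^\top R_k+Z^\top Vf_k)/n,\qquad dR_k=(I-H_k)Vf_k-ZA_kV^\top R_k/n .$$

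Apply Gaussian integration by parts to each term of $R_k^\top ZQf_l=\sum_{i,j}Z_{ij}R_{k,i}(Qf_l)_j$. This is legitimate because almost every line parallel to a coordinate axis misses the rank deficient matrices, and the derivatives are integrable. Using $A_kZ^\top R_k=0$, we get

$$E\,R_k^\top ZQf_l=E\big[(n-p_k)f_k^\top Qf_l-\mathrm{tr}(QA_l)\,f_k^\top\hat\Sigma f_l-f_l^\top QA_l\hat\Sigma f_k\big].$$

The last term has bounded mean. Write $\bar K=Ef_k^\top f_l$ and $\bar S=Ef_k^\top\hat\Sigma f_l$. Dividing by $n$ and using the concentration of the trace,

$$E f_k^\top\hat\Sigma Qf_l=s_k\,Ef_k^\top Qf_l-h_l\,\frac{\mathrm{tr}(QP_l)}n\,\bar S+o(1). \tag{10}$$

Taking $Q=I$ gives $\bar S=s_ks_l\bar K+o(1)$.

Now take $Q=P_k$. The left side of (10) vanishes by the normal equations. Also $P_kf_k=f_k-e_k$, so $Ef_k^\top P_kf_l=\bar K-C_{kl}$. Therefore

$$s_k(\bar K-C_{kl})=h_lO_{kl}\bar S+o(1)=s_kO_{kl}\bar K+o(1).$$

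Hence $\bar K=C_{kl}/(1-O_{kl})+o(1)$, which proves Lemma 1. ■
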